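# Exact Recursive Sparse Recovery in Large but Structured Noise from Nearly Minimal Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sequence of $s$-sparse vectors $S_t\in\mathbb R^n$ is observed through $M_t=AS_t+BL_t\in\mathbb R^m$. At most $s_a$ indices enter the support per frame. The background $L_t$ lies in a subspace of dimension at most $r$, which gains up to $c$ unknown directions at each of a sequence of unknown times. Lois, Vaswani and Qiu proved a bounded-error guarantee for this problem. They assumed restricted isometry, slow subspace change, a lower bound on the nonzero entries, and conditions on their algorithm's own estimates. We give a recursive algorithm that recovers $S_t$ exactly without the last three assumptions, provided that the background coefficients are in general position and indices eventually leave the support. For Gaussian $A$, it needs only $m=s+r+O(s_a(c+\log n))$ measurements per frame over polynomially many frames, whereas restricted isometry requires $\Omega(s\log(n/s))$. We show that $s+r+\Omega(cs_a)$ measurements are necessary for comparable delay when $cs_a\le s$.**

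## I. Introduction

Consider recovering sparse vectors $S_t$, frame by frame, from
$$M_t=AS_t+\ell_t,\qquad \ell_t:=BL_t .$$
The known matrix $A$ may have far fewer rows than columns. The background $\ell_t$ may be arbitrarily large, but it lies in a low-dimensional subspace that occasionally changes. In the functional MRI example of [1], $A=B$, the vector $S_t$ describes the active region, and $L_t$ is the rest of the image.

Even when the support and the subspace are known, each frame has $s+r$ unknowns. We show that if the support changes slowly, little more than $s+r$ measurements suffice, whatever the magnitudes of the signal and the background.

### A. Related Work and Contribution

The closest result is [1, Theorem 4.1], which combines ReProCS [2] with modified-CS [3]. It gives exact supports and a bounded reconstruction error. Its hypotheses include incoherence of matrices built from the algorithm's estimates, so it is a partial guarantee.

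Complete guarantees were later proved for $A=I$, starting with [4]. The strongest we know is for NORST [5]. It attains accuracy $\varepsilon$ after $O(f^2r\log n\log(1/\varepsilon))$ frames, where $f$ is the condition number of the background covariance. For a $\mu$-incoherent subspace it requires $s/n=O(1/(\mu r))$ and an outlier fraction $O(1/f^2)$ per row. It also requires slow subspace change and lower bounded outlier magnitudes.

For undersampled data, the batch guarantees in [6], [7] rest on restricted isometry. The online method of [8] comes with measurement bounds for its sparse recovery step. Without a background, one step of modified-CS needs $O(s+s_a\log n)$ Gaussian measurements [9].

Our contributions are as follows.

1. Theorem 4.1 gives exact recovery under deterministic conditions on $A$ and the true data. It assumes nothing about magnitudes or covariances, and the change times are unknown.
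2. Theorem 4.2 shows that $s+r+O(s_a(c+\log n))$ Gaussian measurements suffice, including when $A=B$.
3. Theorem 4.3 gives lower bounds on the number of measurements and on the delay.
4. Theorem 4.4 shows that, under magnitude assumptions like those of [1], every support is also found without delay.

Several ingredients are borrowed. Our selection score is the one used in rank-aware joint sparse recovery [10], [11]. Alternating additions with deletions follows forward-backward greedy methods [12]. The decoupling argument for Gaussian matrices is that of [13]. Finding a subspace by intersecting partial observations appears in [14], [15].

The new observation is that slow support change forces every set of $k$ newly active rows to have rank at least $k/s_a$. Enough of this rank survives cancellation of an unknown background to make some missing index stand out, at every scale.

### B. Notation

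A prime denotes transpose, $\|\cdot\|$ is the Euclidean or spectral norm, and $P_U$ is the orthogonal projector onto $U$. We write $A_i$ and $A_T$ for columns, and $X^i$ and $X^D$ for rows. For a time interval $I$, the matrix $M_I$ has columns $M_t$, $t\in I$, and similarly for other sequences. The letter $C$ denotes a sufficiently large absolute constant.

**Definition 1.1.** The restricted isometry constant (RIC) $\delta_k(A)$ is the least $\delta$ such that $\big|\|Ax\|^2-\|x\|^2\big|\le\delta\|x\|^2$ for all $k$-sparse $x$. Following [1], let $\kappa_{k,A}(U):=\max_{|T|\le k}\|A_T'P_U\|$.

## II. Problem Formulation and Model Assumptions

Frames are observed at times $t=1,\dots,N$. The support $T_t$ of $S_t$ satisfies
$$|T_t|\le s,\qquad |T_t\setminus T_{t-1}|\le s_a ,$$
where $s_a\ge1$. Removals are unrestricted. The set $T_0$ is known; in [1] it is empty. For an interval $I$, let $T(I):=\bigcup_{t\in I}T_t$.

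### A. Model on the Background

There are times $1=t_0\le t_1<\dots<t_J<t_{J+1}=N+1$ and subspaces $U_0\subset\dots\subset U_J$ with the following properties.

1. For $t$ in segment $j$, meaning $t_j\le t<t_{j+1}$, we have $\ell_t\in U_j$.
2. We have $\dim U_J\le r$, and $c_j:=\dim U_j-\dim U_{j-1}$ lies in $[1,c]$.
3. The algorithm knows $U_0$, $c$ and $s_a$. It does not know the $t_j$ or the $c_j$.

Clean training frames, as used in [1], give $U_0$. The choice $U_0=\{0\}$, $t_1=1$ is also allowed. Then no training is needed, and the whole initial subspace counts as new.

For $j\ge1$, let $Q_{j,\rm new}$ be an orthonormal basis of $U_j\cap U_{j-1}^\perp$. In segment $j$, the new coefficients are $a_t:=Q_{j,\rm new}'\ell_t$.

### B. Support Motion and General Position

Let $w:=2c$. A *window* is an interval of $w$ consecutive times.

**Definition 2.1.** For $j\ge1$, the *clearing time* $\tau_j(i)$ is the first $t\ge t_j+w-1$ such that $i\notin T([t-w+1,t])$. It is $\infty$ if there is no such $t$. Set $\tau_0(i):=0$ and $\tau_j:=\max_i\tau_j(i)$.

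Thus an index is cleared once it has been absent from one window after the change.

**Definition 2.2.** The data are in *general position* if the following holds for each $j\ge1$. First, $a_{t_j}\ne0$. Second, for every window $I$ in segment $j$ and every set $D$ of rows, possibly empty,
$$\operatorname{rank}\begin{bmatrix}a_I\\ S_I^D\end{bmatrix}=\min\{w,\ c_j+\operatorname{rank}S_I^D\}.$$

The second condition says that $\operatorname{rank}a_I=c_j$ and
$$\dim\big(S_I^D\ker a_I\big)=\min\{w-c_j,\ \operatorname{rank}S_I^D\}.\tag{1}$$

**Lemma 2.3.** *Suppose that, given the sparse vectors, the $a_t$ of each segment have a joint density. Then general position holds almost surely.*

*Proof.* Each of the finitely many conditions asks a matrix to have its largest possible rank, and some choice of coefficients attains that rank. Failure is therefore confined to the zero set of a nonzero polynomial. ∎

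### C. Matrix Regularity and its Relation with the RIC

**Definition 2.4.** Let $\varphi\ge1$ and $U_{-1}:=U_0$. We call $A$ *$\varphi$-regular* if, for each $0\le j\le J$ and each union $R$ of at most $w$ consecutive supports, there is a $\sigma>0$ such that:

- **(R1)** $Az\notin U_j$ for every nonzero $z$ supported on $R$.
- **(R2)** $\operatorname{dist}(Az,\,U_j+\operatorname{range}A_R)\ge\sigma\|z\|$ for every $z$ supported outside $R$ with at most $13\varphi^2cs_a$ nonzero entries.
- **(R3)** $\operatorname{dist}(A_i,\,U_{j-1}+\operatorname{range}A_R)^2\le\varphi\sigma^2$ for every $i$.

On the large set $R$, this asks only for injectivity.

**Lemma 2.5.**

1. *Let $\delta=\delta_k(A)$ and $\kappa=\kappa_{k,A}(U_J)$ satisfy $\delta+\kappa^2<1$. If $\varphi\ge(1+\delta)/(1-\delta-\kappa^2)$ and $k\ge s+15\varphi^2cs_a$, then $A$ is $\varphi$-regular.*
2. *Let $U_J$ have an orthonormal basis $Q$ with squared row norms at most $\mu r/n$. Suppose that $(Q^{R^c})'Q^{R^c}\succeq pI$ for each $R$ above, and that $104\,cs_a\mu r\le pn$. Then $A=I$ is $2$-regular.*

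*Proof.* For part 1, note that $|R|\le s+2cs_a$. For $k$-sparse $z$ we have $\operatorname{dist}(Az,U_J)^2\ge(1-\delta-\kappa^2)\|z\|^2$, and $\|A_i\|^2\le1+\delta$. Take $\sigma^2=1-\delta-\kappa^2$.

For part 2, (R1) holds because $p>0$. An orthonormal basis of $\operatorname{range}Q^{R^c}$ has squared row norms at most $\mu r/(pn)$. Hence (R2) holds with $\sigma^2=1/2$, and (R3) is immediate. ∎

The numerical bounds assumed in [1] correspond to $\varphi=1.2$ and $k=s+22cs_a$. Part 2 allows nearly full supports. For example, if $U_J$ is spanned by the all-ones vector and $c=1$, it allows $s=n-105s_a$.

## III. Recursive Projected Window Pursuit

The algorithm has one parameter $\varphi$. Set
$$\theta:=\frac1{2\varphi s_a},\qquad K:=\lfloor10\varphi^2cs_a\rfloor .$$

### A. The Window Pursuit Algorithm

The inputs are a block of frames $M_I$, a subspace $U$, and a set $R$ of recently active indices. The aim is to find the combinations of frames in which the unknown part of the background cancels.

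**Definition 3.1.** For $\Gamma\subseteq R^c$, let $\Phi_\Gamma$ project onto $(U+\operatorname{range}A_{R\cup\Gamma})^\perp$, and let $Y_\Gamma:=\Phi_\Gamma M_I$. The *score* of $i\notin R\cup\Gamma$ is
$$\lambda(i\mid\Gamma):=\frac{\|P_{\operatorname{range}Y_\Gamma}\Phi_\Gamma A_i\|^2}{\|\Phi_\Gamma A_i\|^2},$$
with $0/0:=0$.

**Algorithm 1:** $(Z,X)\leftarrow\mathrm{WP}(M_I,U,R)$

1. Set $\Gamma\leftarrow\emptyset$.
2. While some index has score at least $\theta$:
   - Add the smallest such index to $\Gamma$.
   - If $|\Gamma|>K$, delete an $i\in\Gamma$ that minimizes $\lambda(i\mid\Gamma\setminus\{i\})$.
3. Let $Z$ be an orthonormal basis of $\ker Y_\Gamma$. For a single frame, take $Z=1$ or $Z$ empty.
4. Find $X$, supported on the rows $R\cup\Gamma$, such that the columns of $M_IZ-AX$ lie in $U$.

### B. The Recursive Algorithm

While the subspace is known, each frame is decoded alone. A frame that cannot be decoded signals a change. The algorithm then decodes sliding windows. Each window gives a subspace containing the new background subspace, and these are intersected until every index has been cleared.

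**Algorithm 2.** Start in tracking mode with $\hat U=U_0$ and $R=T_0$. At time $t$, do the following.

1. *Tracking mode.* Compute $(Z,X)\leftarrow\mathrm{WP}(M_t,\hat U,R)$.
   - If $Z=1$, output $X$ as $S_t$ and set $R\leftarrow\operatorname{supp}X$.
   - Otherwise set $t_*\leftarrow t$, $E\leftarrow\mathbb R^m$ and $H\leftarrow\{1,\dots,n\}$, and switch to learning mode.
2. *Learning mode.* Wait until $t\ge t_*+w-1$. Then let $I=[t-w+1,t]$.
   - (a) Compute $(Z,X)\leftarrow\mathrm{WP}(M_I,\hat U,R)$. Replace $R$ by the set of nonzero rows of $X$. Set $\Omega_u\leftarrow R$ for each $u\in I$ for which $\Omega_u$ is not yet defined.
   - (b) Set $E\leftarrow E\cap(\hat U+\operatorname{range}A_R+\operatorname{range}M_I)$ and $H\leftarrow H\cap R$.
   - (c) For each $u\in[t_*,t]$, find $x$ supported on $\Omega_u\setminus H$ with $M_u-Ax\in E$. Output $x_i$ as $(S_u)_i$ for all $i\notin H$.
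   - (d) If $H=\emptyset$, set $\hat U\leftarrow E$, let $R$ be the support of the recovered $S_t$, and switch to tracking mode.

## IV. Performance Guarantees

The main result says that each entry is recovered exactly as soon as its index has been cleared. From time $\tau_j$ until the next change, each frame is recovered on arrival.

**Theorem 4.1.** *Consider Algorithm 2 under the model of Section II. Assume that:*

1. *the data are in general position;*
2. *$\tau_j<t_{j+1}$ for $1\le j<J$;*
3. *$A$ is $\varphi$-regular.*

*Then every change is detected at the time it occurs, and every output is exact. For $t$ in segment $j$, the entry $(S_t)_i$ is output at time $\max\{t,\tau_j(i)\}$, provided that this time is at most $N$.*

*Each call of Algorithm 1 terminates. For rational input, it takes time polynomial in $\varphi$ and the input length.*

For Gaussian matrices we can use fewer measurements than a direct verification of (R2) would give.

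**Theorem 4.2.** *Fix data satisfying conditions 1 and 2 of Theorem 4.1, and let $A$ have independent standard Gaussian entries. Assume one of the following:*

- *(a) $B$ is deterministic.*
- *(b) $B=A$ and $U_j=A\,\mathcal U_j$, where $L_t\in\mathcal U_j$ in segment $j$. The fixed nested subspaces $\mathcal U_j\subset\mathbb R^n$ obey the dimension bounds of Section II, and $\mathcal U_J$ has an orthonormal basis with squared row norms at most $1/(100(s+2cs_a))$.*

*Let $0<\epsilon<1/2$, take $\varphi=2$, and suppose that*
$$m\ \ge\ s+r+Cs_a\big(c+\log(nN/\epsilon)\big).$$
*Then the conclusions of Theorem 4.1 hold with probability at least $1-\epsilon$. Moreover, each call of Algorithm 1 makes at most $2cs_a$ additions and no deletions.*

In case (b), $A$ is almost surely injective on $\mathcal U_J$. General position is then a property of the $S_t$ and $L_t$ alone.

**Theorem 4.3 (lower bounds).** *The following hold for every $A$, even if the supports and change times are known.*

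1. *Let $\dim U_0=r-c$, let $c$ directions be added at $t_1=1$, and fix supports $T_1,\dots,T_k$ of size $s$, where $k>c$. If*
$$r\le m<s+r+\frac{cs}{k-c},$$
*then any measurable estimator recovers $S_1,\dots,S_k$ from $M_1,\dots,M_k$ only on a null set of instances.*
2. *Assume the density hypothesis of Lemma 2.3. Let $t\le t'$ lie in segment $j\ge1$, and let $i\in T_t$ be absent from fewer than $c_j$ supports during $[t_j,t']$. Then, almost surely, $M_1,\dots,M_{t'}$ do not determine $(S_t)_i$.*

To compare the bounds, consider a block of $s$ consecutive indices that advances by $s_a$ per frame. Suppose that $s_a$ divides $s$ and $cs_a\le s$.

- Algorithm 2 recovers everything within $k=s/s_a+4c$ frames of a change. By part 2, every algorithm needs at least $s/s_a+c$ frames.
- By part 1, recovery within $k$ frames requires $m\ge s+r+cs_a/4$.

Hence, for $c\ge\log(nN/\epsilon)$, the optimal number of measurements at this delay is $s+r+\Theta(cs_a)$.

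During a learning phase, Theorem 4.1 postpones the entries that are not yet cleared. The next result gives immediate estimates when magnitudes are controlled as in [1]. It needs no density assumption.

**Theorem 4.4.** *Let $w$ be any positive integer, and define windows and clearing times with this $w$. Let the change times be known, with $\tau_j<t_{j+1}$ for $1\le j<J$. Assume that:*

1. *with $k=s+3s_a$, we have $\delta_k(A)\le0.05$, $\kappa_{k,A}(U_{J-1})\le0.22$, and $\kappa_{k,A}(\operatorname{range}Q_{j,\rm new})\le0.14$ for each $j$;*
2. *$\|a_t\|\le\xi$ on each $[t_j,\tau_j]$, and all nonzero entries of the $S_t$ exceed $8\xi$ in magnitude;*
3. *$\operatorname{rank}a_I=c_j$ for each window $I\subseteq[t_j,\tau_j]$;*
4. *$Az\notin U_J$ for every nonzero $z$ supported on a union of $w+1$ consecutive supports.*

*At each time, minimize $\|x_{\hat T_{t-1}^c}\|_1$ subject to $\operatorname{dist}(M_t-Ax,\hat U)\le\xi$, starting from $\hat T_0=T_0$. Threshold the minimizer at $4\xi$ to get $\hat T_t$. Let $\hat S_t$ minimize the same distance over vectors supported on $\hat T_t$. Update $\hat U$ as in Algorithm 2, taking $R$ to be the union of the estimated supports in the window.*

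*Then $\hat T_t=T_t$ at all times. Moreover, $\|\hat S_t-S_t\|\le0.16\,\xi$ on the intervals $[t_j,\tau_j]$, and $\hat S_t=S_t$ at all other times.*

Condition 1 is the part of the incoherence hypothesis of [1] that does not involve estimates. For condition 3, suppose that the $a_t$ are independent with $\mathbb E\,a_ta_t'\succeq\lambda^-I$. By the matrix Chernoff bound [16], a given window then fails with probability at most $c\,e^{-w\lambda^-/\xi^2}$.

**Proposition 4.5.** *Fix an instance satisfying Theorem 4.1, and perturb each $M_t$ and $P_{U_0}$ by at most $\nu$ in norm. Use the score threshold $0.9\theta$, treat singular values and row norms below $\sqrt\nu$ as zero, and solve linear systems by least squares. There are $\nu_0,C_0>0$, depending on the instance, such that for $0<\nu\le\nu_0$ the outputs appear at the same times and have error at most $C_0\nu$.*

These results have three limitations. We do not show that the term $s_a\log n$ is necessary. The noise constants in Proposition 4.5 are not explicit, unlike those in [5]. Finally, our gain comes from slow support change: when $A=I$ and $s_a$ is comparable to $s$, the sparsity bound of [5] is better than that of Lemma 2.5 by a factor of order $c$.

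## V. Proofs

We first show that a missing index always has a large score, while an oversized $\Gamma$ always contains an index with a small score. Together these facts make Algorithm 1 correct. An intersection lemma then gives Theorem 4.1.

### A. Correctness of Window Pursuit

A correct run makes at most one call at each time $t$. In segment $j$, these *scheduled calls* are of three types.

- **(A)** If $t>\tau_j$, then $I=\{t\}$, $U=U_j$ and $R=T_{t-1}$.
- **(B)** If $t=t_j$ and $j\ge1$, then $I=\{t\}$, $U=U_{j-1}$ and $R=T_{t-1}$.
- **(C)** If $t_j+w-1\le t\le\tau_j$, then $I=[t-w+1,t]$ and $U=U_{j-1}$. The set $R$ is $T_{t_j-1}$ for the first window, and $T([t-w,t-1])$ afterwards.

For a scheduled call, define
$$\Delta:=T(I)\setminus R,\qquad \mathcal N:=\{g:\ell_Ig\in U\}.$$
Then $\mathcal N$ equals $\mathbb R$ in type (A), $\{0\}$ in type (B), and $\ker a_I$ in type (C). Also $|R\cup\Delta|\le s+ws_a$.

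We say that the call *succeeds* if both of the following hold:

- $Az\notin U_j$ for all nonzero $z$ supported on $R\cup\Delta$;
- the call returns $\operatorname{range}Z=\mathcal N$ and $X=S_IZ$.

General position is assumed throughout this subsection.

**Lemma 5.1.** *We have $|\Delta|\le ws_a$. In types (A) and (C), every $D\subseteq\Delta$ satisfies*
$$\dim(S_I^D\mathcal N)\ge\frac{|D|}{2s_a}.$$

*Proof.* The set $R$ contains the support of the frame preceding $I$. So if $u$ is the first time in $I$ at which a row $i\in\Delta$ is nonzero, then $i\in T_u\setminus T_{u-1}$. At most $s_a$ rows share each first time, which gives $|\Delta|\le|I|s_a$.

Rows with distinct first times are linearly independent. Hence $\operatorname{rank}S_I^D\ge|D|/s_a$, which settles type (A). In type (C), equation (1) and $|D|\le2cs_a$ give
$$\dim(S_I^D\mathcal N)\ge\min\{c,|D|/s_a\}\ge|D|/(2s_a).\qquad∎$$

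**Lemma 5.2.** *In type (A) or (C), let $D=\Delta\setminus\Gamma$ be nonempty, and let $G=\Phi_\Gamma A_D$. Suppose that, for some $\sigma>0$, we have $\|Gz\|\ge\sigma\|z\|$ for all $z$ and $\|G_i\|^2\le\varphi\sigma^2$ for all $i\in D$. Then some $i\in D$ has $\lambda(i\mid\Gamma)\ge\theta$.*

*Proof.* For $g\in\mathcal N$ the background cancels, so $Y_\Gamma g=GS_I^Dg$. Thus $V:=GS_I^D\mathcal N$ lies in both $\operatorname{range}Y_\Gamma$ and $\operatorname{range}G$. Since $G$ is injective, Lemma 5.1 gives $\dim V\ge|D|/(2s_a)$.

For $v\in\operatorname{range}G$ we have $\|G'v\|\ge\sigma\|v\|$. Therefore
$$\sum_{i\in D}\|P_VG_i\|^2=\|G'P_V\|_F^2\ge\sigma^2\dim V\ge\frac{\sigma^2|D|}{2s_a}.$$
Some $i\in D$ has $\|P_VG_i\|^2\ge\sigma^2/(2s_a)$. Dividing by $\|G_i\|^2\le\varphi\sigma^2$ proves the claim. ∎

**Lemma 5.3.** *Let $A$ be $\varphi$-regular. In any scheduled call, if $|\Gamma|=K+1$, then some $i\in\Gamma$ has $\lambda(i\mid\Gamma\setminus\{i\})\le\theta/2$.*

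*Proof.* Let $F=\Gamma\setminus\Delta$. Then $|F|>4\varphi^2ws_a$ and $|\Gamma\cup\Delta|\le13\varphi^2cs_a$. Write the least squares decomposition
$$\Phi_\emptyset M_I=\Phi_\emptyset AW+Y_\Gamma ,$$
where $W$ is supported on the rows $\Gamma$.

Multiply by any vector $g$ and project onto $(U_j+\operatorname{range}A_R)^\perp$. This removes the background. Since $S_I$ vanishes on the rows $F$, (R2) gives
$$\|Y_\Gamma g\|\ \ge\ \operatorname{dist}\big(A(S_I-W)g,\ U_j+\operatorname{range}A_R\big)\ \ge\ \sigma\|W^Fg\|.$$
Consequently $W^F=\Xi Y_\Gamma$, where $\Xi:=W^FY_\Gamma^\dagger$ has norm at most $1/\sigma$ and rank at most $w$. In particular, $\|\Xi\|_F^2\le w/\sigma^2$.

Fix $i\in F$ and put $b=\Phi_{\Gamma\setminus\{i\}}A_i$. Then $b\perp\operatorname{range}Y_\Gamma$ and
$$Y_{\Gamma\setminus\{i\}}=bW^i+Y_\Gamma .$$
For $y=Y_{\Gamma\setminus\{i\}}g$, it follows that
$$|b'y|=\|b\|^2|W^ig|\le\|b\|^2\|\Xi^i\|\,\|Y_\Gamma g\|\le\|b\|^2\|\Xi^i\|\,\|y\|.$$
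By (R3), we obtain $\lambda(i\mid\Gamma\setminus\{i\})\le\|b\|^2\|\Xi^i\|^2\le\varphi\sigma^2\|\Xi^i\|^2$.

These scores sum to at most $\varphi w$ over $F$. The smallest is therefore at most $1/(4\varphi s_a)=\theta/2$. ∎

**Lemma 5.4.** *If $A$ is $\varphi$-regular, every scheduled call succeeds, within the time stated in Theorem 4.1.*

*Proof.* *Termination.* Let $\mathcal V(\Gamma)$ be the product of the nonzero eigenvalues of $Y_\Gamma'Y_\Gamma$. Factor $Y_\Gamma=O\Lambda$, where $O$ has orthonormal columns and $\Lambda$ has full row rank.

Adding $i$ replaces $Y_\Gamma$ by $(I-uu')Y_\Gamma$, where $u$ is the unit vector along $\Phi_\Gamma A_i$. The new Gram matrix is $\Lambda'(I-O'uu'O)\Lambda$, and $\|O'u\|^2=\lambda(i\mid\Gamma)$. If this score is $1$, the rank drops. Otherwise the rank is unchanged and $\mathcal V$ is multiplied by $1-\lambda(i\mid\Gamma)$.

Apply the same calculation in reverse to a deletion. By Lemma 5.3, a deletion preserves the rank and multiplies $\mathcal V$ by at most $(1-\theta/2)^{-1}$. So each pass either lowers the rank, or preserves it and multiplies $\mathcal V$ by at most
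$$\frac{1-\theta}{1-\theta/2}\le1-\frac\theta2 .$$
The number of passes is at most $(w+1)\big(1+2\theta^{-1}\log(\mathcal V_{\max}/\mathcal V_{\min})\big)$, where the extremes are taken over all $\Gamma$. For rational input, each $\mathcal V(\Gamma)$ is, up to sign, a nonzero coefficient of the characteristic polynomial of a rational matrix of polynomial bit length. Hence the logarithm is polynomially bounded.

*Correctness.* Throughout the loop, $|\Gamma\cup\Delta|\le13\varphi^2cs_a$. Conditions (R2) and (R3) therefore supply the hypotheses of Lemma 5.2. In types (A) and (C), the loop can stop only when $\Gamma\supseteq\Delta$.

By (R1) and (R2), no nonzero $z$ supported on $R\cup\Delta\cup\Gamma$ has $Az\in U_j$. Suppose that $M_Ig-Ax\in U$ with $x$ supported on $R\cup\Gamma$. Then $A(S_Ig-x)\in U_j$, so $x=S_Ig$ and $g\in\mathcal N$. This shows that $\ker Y_\Gamma\subseteq\mathcal N$ and $X=S_IZ$.

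The reverse inclusion follows from $\Gamma\supseteq\Delta$ in types (A) and (C), and is trivial in type (B). ∎

### B. Proof of Theorem 4.1

**Lemma 5.5.** *Let $I_1,\dots,I_q$ be successive sliding windows in segment $j$, each with $\operatorname{rank}a_{I_l}=c_j$. Suppose that no nonzero $z$ supported on a set $T(I_l)\cup T(I_{l+1})$ has $Az\in U_j$. Then, with $H=\bigcap_lT(I_l)$,*
$$\bigcap_{l=1}^q\big(U_{j-1}+\operatorname{range}A_{T(I_l)}+\operatorname{range}M_{I_l}\big)=U_j+\operatorname{range}A_H .$$

*Proof.* By the rank hypothesis, the $l$-th space equals $U_j+\operatorname{range}A_{T(I_l)}$. This proves the case $q=1$.

Suppose that the first $q-1$ spaces intersect in $U_j+\operatorname{range}A_{\tilde H}$, where $\tilde H=\bigcap_{l<q}T(I_l)$. A vector that also lies in the last space can be written as $u+Az=\tilde u+A\tilde z$. Here $u,\tilde u\in U_j$, the vector $z$ is supported on $T(I_q)$, and $\tilde z$ is supported on $\tilde H\subseteq T(I_{q-1})$. The hypothesis gives $z=\tilde z$, so $z$ is supported on $H$. The reverse inclusion is clear. ∎

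We now show that if all scheduled calls succeed, the recovery claims of Theorem 4.1 hold. Lemma 5.4 then completes the proof. We argue by induction on time.

A call of type (A) returns $S_t$, and hence $T_t$. A call of type (B) returns an empty $Z$, so learning starts exactly at $t_j$.

A call of type (C) returns $X=S_IZ$ with $\operatorname{range}Z=\ker a_I$. By (1) with $|D|=1$, the nonzero rows of $X$ are exactly $T(I)$. After step 2(b) at time $t$, Lemma 5.5 gives
$$H=\{i:\tau_j(i)>t\},\qquad E=U_j+\operatorname{range}A_H .$$

In step 2(c), the set $\Omega_u$ contains both $T_u$ and $H$. The restriction of $S_u$ to $H^c$ is therefore a solution. It is the only one, because no nonzero vector supported on $\Omega_u$ is mapped by $A$ into $U_j$.

At time $\tau_j$ we have $H=\emptyset$ and $E=U_j$, and $T_{\tau_j}$ is known. By condition 2, this happens before the next change. Tracking resumes with the correct inputs, which completes the induction. ∎

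### C. Proof of Theorem 4.2

It suffices to show that all scheduled calls succeed. We use the following bound [17]: the singular values of a $q\times p$ standard Gaussian matrix, $q\ge p$, lie within $\sqrt p+u$ of $\sqrt q$, except with probability $2e^{-u^2/2}$. Take $u^2=2\log(6n^2N/\epsilon)$. We apply the bound at most $3n^2$ times for each of at most $N$ calls, so the total failure probability is at most $\epsilon$.

Fix a scheduled call, and let $\Omega=R\cup\Delta$. In case (a), let $F_0$ and $F$ be the coordinate subspaces on $R$ and $\Omega$. In case (b), add $\mathcal U_j$ to $F$, and add to $F_0$ whichever of $\mathcal U_{j-1},\mathcal U_j$ corresponds to $U$. Put $F_1=F\cap F_0^\perp$, so that $\dim F_1\le3cs_a$.

In both cases, $\Phi_\emptyset$ is determined by $A|_{F_0}$ and annihilates $AF_0$, while $M_I$ is determined by $A|_F$. Moreover,
$$\operatorname{dist}(z,F_0)\ge0.9\|z\|\quad(\operatorname{supp}z\subseteq\Delta),\qquad \|P_Fe_i\|\le\frac{0.1}{\sqrt{s_a}}\quad(i\notin\Omega).\tag{2}$$
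These bounds are trivial in case (a). In case (b), an orthonormal basis $Q$ of $\mathcal U_j$ has $\|Q^\Omega\|^2\le0.01$, which gives the first bound. Also, $F$ is the orthogonal sum of the coordinate subspace on $\Omega$ and the range of $Q$ with its rows in $\Omega$ set to zero. Hence $\|P_Fe_i\|^2\le\|Q^i\|^2/0.99$, which gives the second.

Since $|\Omega|+r\le m$, almost surely no nonzero $z$ supported on $\Omega$ has $Az\in U_j$. In case (b), this uses injectivity of $A$ on $F$ and $\|Q^\Omega\|<1$.

*Indices in $\Delta$.* Let $d=\operatorname{rank}\Phi_\emptyset$. Then
$$d\ge(C-2)s_a\big(c+\log(nN/\epsilon)\big).$$
Given $A|_{F_0}$, the map $\Phi_\emptyset A|_{F_1}$ is a $d\times\dim F_1$ standard Gaussian matrix. For large $C$, its singular values lie in $[0.9\sqrt d,1.1\sqrt d]$. By (2), those of $\Phi_\emptyset A_\Delta$ lie in $[0.81\sqrt d,1.1\sqrt d]$.

Projecting out some of these columns preserves both bounds for the remaining ones. Thus, in types (A) and (C), Lemma 5.2 applies to every $\Gamma\subsetneq\Delta$, with $\sigma=0.81\sqrt d$ and $\varphi=2$.

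*Indices outside $\Omega$.* Consider an auxiliary run of Algorithm 1 that may add only indices in $\Delta$. It never deletes, it visits at most $|\Delta|+1$ sets $\Gamma$, and it is determined by $A|_F$. For $i\notin\Omega$, write
$$A_i=AP_Fe_i+\rho_ig_i .$$
Here $0.99\le\rho_i\le1$, and $g_i$ is a standard Gaussian vector independent of $A|_F$.

For each visited $\Gamma$, we have $\operatorname{rank}Y_\Gamma\le2c$ and $\operatorname{rank}\Phi_\Gamma\ge d-2cs_a$. For large $C$, the Gaussian bound and (2) give
$$\|P_{\operatorname{range}Y_\Gamma}g_i\|\le0.1\sqrt{d/s_a},\qquad \|\Phi_\Gamma g_i\|\ge0.9\sqrt d,\qquad \|\Phi_\Gamma AP_Fe_i\|\le0.11\sqrt{d/s_a}.$$
Therefore
$$\lambda(i\mid\Gamma)\le\frac{(0.21/0.78)^2}{s_a}<\frac1{4s_a}=\theta .$$

No index outside $\Omega$ ever qualifies, so the actual run coincides with the auxiliary run. In types (A) and (C), it ends with $\Gamma=\Delta$. The identification of $Z$ and $X$ in Lemma 5.4 now applies, since it needs injectivity modulo $U_j$ only on $R\cup\Delta\cup\Gamma=\Omega$. ∎

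### D. Proof of Theorem 4.3

*Part 1.* The admissible backgrounds are the $m\times k$ matrices whose projection onto $U_0^\perp$ has rank $c$. They form an analytic manifold of codimension $(m-r)(k-c)$. Including the nonzero entries of the $S_t$, the instances form a manifold of dimension
$$ks+mk-(m-r)(k-c).$$
By hypothesis this exceeds $mk$, the dimension of the observations.

The observation map is analytic, so it has locally constant rank outside a null set. By the constant rank theorem, it is there locally a coordinate projection with fibers of positive dimension. The set on which an estimator is correct meets each fiber at most once. By Fubini's theorem, that set is null.

*Part 2.* Almost surely, $a_t$ lies outside the span of the fewer than $c_j$ vectors $a_u$ with $u\in[t_j,t']$ and $i\notin T_u$. Choose $v$ orthogonal to these vectors, with $v'a_t\ne0$. For $u\in[t_j,t']$, set
$$\tilde\ell_u=\ell_u+\eta(v'a_u)A_i,\qquad \tilde S_u=S_u-\eta(v'a_u)e_i .$$
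The new backgrounds lie in $U_{j-1}+\operatorname{range}(Q_{j,\rm new}+\eta A_iv')$. For small $\eta\ne0$, this subspace has the same dimension as $U_j$, and the supports are unchanged. The observations are identical, but $(\tilde S_t)_i\ne(S_t)_i$. ∎

### E. Proof of Theorem 4.4

We use the standard RIC argument for $\ell_1$ minimization. Assume inductively that $\hat T_{t-1}=T_{t-1}$. Assume also that $\hat U=U_{j-1}$ if $t\in[t_j,\tau_j]$, and $\hat U=U_j$ otherwise.

Let $G=(I-P_{\hat U})A$. Since $0.05+0.22^2+0.14^2<0.12$, every $(s+3s_a)$-sparse $x$ satisfies
$$0.88\|x\|^2\le\|Gx\|^2\le1.05\|x\|^2 .$$
By polarization, $|\langle Gx,Gy\rangle|\le0.085\|x\|\|y\|$ whenever $x$ and $y$ have disjoint supports of total size at most $s+3s_a$.

The vector $S_t$ is feasible. Hence the error $h$ of the minimizer satisfies $\|Gh\|\le2\xi$ and
$$\|h_{(T_{t-1}\cup T_t)^c}\|_1\le\|h_{T_t\setminus T_{t-1}}\|_1 .$$
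Let $h_0$ keep the entries on $T_{t-1}\cup T_t$ and the $s_a$ largest others. Split the rest, in decreasing order of magnitude, into blocks $h_1,h_2,\dots$ of size $s_a$. Then
$$\sum_{l\ge1}\|h_l\|\le s_a^{-1/2}\|h_{(T_{t-1}\cup T_t)^c}\|_1\le\|h_0\|.$$
It follows that
$$2\xi\sqrt{1.05}\,\|h_0\|\ge\langle Gh_0,Gh\rangle\ge0.795\|h_0\|^2 .$$
Thus $\|h\|\le\sqrt2\|h_0\|\le4\xi$, and thresholding returns $T_t$.

If $\hat U=U_j$, least squares is exact. Otherwise its error is $(G_{T_t}'G_{T_t})^{-1}A_{T_t}'Q_{j,\rm new}a_t$, which has norm at most $0.14\,\xi/0.88\le0.16\,\xi$. Finally, Lemma 5.5 shows that the update at time $\tau_j$ returns $U_j$. ∎

### F. Proof of Proposition 4.5

Suppose that a fixed matrix is perturbed by $O(\nu)$. For small $\nu$, truncation at $\sqrt\nu$ restores its rank. Its pseudo-inverse and the projectors onto its range and kernel then change by $O(\nu)$ [18].

Every subspace operation in the algorithm has this form. A sum is the range of concatenated projectors, and an intersection is the kernel of stacked complementary projectors. There are finitely many scheduled calls and sets $\Gamma$, and (R2) makes the denominators of the relevant scores nonzero. So, by induction on time, all computed projectors and scores are within $O(\nu)$ of their exact values, as long as the recovered supports are correct.

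For small $\nu$, an added index has exact score at least $0.8\theta$, and a deleted index has exact score at most $0.6\theta$. The loop cannot stop while some exact score is at least $\theta$. The proof of Lemma 5.4, applied to the exact quantities, still gives termination, with $\Gamma\supseteq\Delta$ in types (A) and (C).

Hence the row norms of $X$ are accurate to $O(\nu)$, and thresholding finds the correct rows. The least squares outputs are likewise accurate to $O(\nu)$, so thresholding finds their supports as well. This completes the induction. ∎
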